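# A first-order proof of the Motzkin–Straus theorem for the maximum weight clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Busygin's generalization of the Motzkin–Straus theorem to graphs with arbitrary positive vertex weights. The usual proof reduces the support of an optimum to a clique and then solves the program on that clique. Neither step is needed. It suffices to take any maximal clique inside the support and move the optimum slightly away from it. The resulting linear estimate gives the optimum value, and its equality case gives Busygin's description of the supports of the global optima.

*Key words:* maximum weight clique, Motzkin–Straus theorem, quadratic programming, first-order optimality

## 1 Introduction

Throughout, $G(V,E)$ is a simple undirected graph on $V=\{1,\dots,n\}$, $n\ge 1$, with adjacency matrix $A_G$. We write $N(j)$ for the set of neighbors of $j$ and $G[S]$ for the subgraph induced by $S\subseteq V$. A *clique* is a set of pairwise adjacent vertices, and it is *maximal* if no larger clique contains it. A graph is *complete multipartite* if its vertices split into *parts* so that two vertices are adjacent exactly when they lie in different parts.

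Each vertex $i$ carries a real weight $w_i>0$. Put $w_{\min}=\min_i w_i$ and $W(S)=\sum_{i\in S}w_i$. The largest weight of a clique is denoted by $\omega(G,w)$, and the largest size of a clique by $\omega(G)$.

Motzkin and Straus [7] expressed $\omega(G)$ through a quadratic program over the simplex. Gibbons, Hearn, Pardalos and Ramana [4] obtained a weighted version in minimization form. Busygin [3] gave one that changes only the diagonal of $A_G$, and built the QUALEX-MS heuristic on it. His theorem is the subject of this paper.

The proof in [3], modeled on [1], has two stages. First, mass is transferred between non-adjacent vertices until the support of an optimum becomes a clique. Second, the program is solved on that clique. The same scheme appears in recent treatments of regularized and weighted formulations [5,6]. Its shortest form known to us takes an optimum of minimal support, uses convexity along the transfer direction, and ends with the Cauchy–Schwarz inequality. The greedy and random-order proofs of Turán's theorem (see [2]) can also be given weights. They replace the first stage by a process that builds a clique, but still need the final inequality.

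The proof below has neither stage. It applies the first-order optimality condition in a single direction and then bounds an average by its largest term. It works at every optimum and with every maximal clique of its support. The structure of the optima, which takes a further perturbation argument in [3], can therefore be read off from the case of equality.

The ingredients have earlier sources. Counting the neighbors of a vertex in a clique that cannot be extended goes back to Turán [10], and to Zarankiewicz [11] for the minimum degree form of his theorem. Lemma 2 below is the standard computation of the gradient at a clique; see [9], [5, Lemma 2.3] and, with weights, the proof of [3, Theorem 8]. The closest earlier argument is that of Pandit and Kulkarni [8, Lemma 5]. They bound the coordinate sum of a solution of a linear complementarity problem by the size of a maximal independent set lying in its support. Up to complementation and scaling, this is the unweighted case of our estimate. Their weighted theorem concerns a different program and is proved by induction. What we contribute is the use of this count as the entire proof of the weighted Motzkin–Straus theorem and of its structural supplement. The theorems themselves are not new.

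Section 2 contains the proof and uses no outside result beyond the existence of a maximum on a compact set. Section 3 recovers the rescaled formulation and the stationarity criterion of [3]. Section 4 closes with two further uses of the argument.

## 2 The weighted Motzkin–Straus theorem and its global optima

Let $\Delta=\{x\in\mathbb R^n : x\ge 0,\ \sum_i x_i=1\}$. The *support* of $x\in\Delta$ is the set $\{i : x_i>0\}$. The classical result reads as follows.

**Theorem 1 (Motzkin–Straus [7])** *The maximum of $\frac12x^TA_Gx$ over $\Delta$ equals $\frac12\left(1-1/\omega(G)\right)$.*

We do not use Theorem 1; it is the case of unit weights in Theorem 3. The program of [3] is

$$\max_{x\in\Delta} f(x)=x^TMx,\qquad M=A_G+\operatorname{diag}\left(1-\frac{w_{\min}}{w_1},\dots,1-\frac{w_{\min}}{w_n}\right). \tag{1}$$

To a nonempty clique $Q$ we assign the point $y^Q\in\Delta$ given by

$$y^Q_i=\begin{cases} w_i/W(Q), & i\in Q,\\ 0, & i\notin Q.\end{cases} \tag{2}$$

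**Lemma 2** *For every nonempty clique $Q$ and every vertex $j$,*

$$(My^Q)_j=1-\frac{c_j}{W(Q)},\qquad\text{where}\quad c_j=\begin{cases} w_{\min}, & j\in Q,\\ W(Q\setminus N(j)), & j\notin Q.\end{cases} \tag{3}$$

*In particular, $f(y^Q)=1-w_{\min}/W(Q)$.*

**PROOF.** The sum $\sum_{i\in Q}M_{ji}w_i$ equals $(w_j-w_{\min})+(W(Q)-w_j)$ if $j\in Q$, and $W(Q\cap N(j))$ if $j\notin Q$. In both cases this is $W(Q)-c_j$, which gives (3). Averaging (3) over $j\in Q$ with coefficients $y^Q_j$ gives $f(y^Q)$. □

**Theorem 3 (Busygin [3, Theorem 3])** *The optimum value of (1) is*

$$1-\frac{w_{\min}}{\omega(G,w)},$$

*and it is attained at $y^{Q^*}$ for every maximum weight clique $Q^*$.*

**PROOF.** By Lemma 2, $f(y^{Q^*})$ has the stated value, so only the upper bound remains. Let $x$ maximize $f$ on the compact set $\Delta$, and let $S$ be its support. Take any maximal clique $Q$ of $G[S]$ and put $y=y^Q$.

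Since $Q\subseteq S$, the point $x+t(x-y)$ lies in $\Delta$ for small $t>0$. The derivative of $f(x+t(x-y))$ at $t=0$ is $2\left(f(x)-x^TMy\right)$, and it cannot be positive. Since $Q$ is maximal in $G[S]$, every $j\in S\setminus Q$ has a non-neighbor in $Q$, so $c_j\ge w_{\min}$ for all $j\in S$. Therefore

$$f(x)\ \le\ x^TMy\ =\ 1-\frac{\sum_{j\in S}x_jc_j}{W(Q)}\ \le\ 1-\frac{w_{\min}}{W(Q)}\ \le\ 1-\frac{w_{\min}}{\omega(G,w)}. \tag{4}$$

□

The two ends of (4) are now known to be equal, and this determines the structure of the support.

**Theorem 4 (Busygin [3, Theorem 4])** *Let $S$ be the support of a global optimum of (1). Then $G[S]$ is complete multipartite, every part with more than one vertex consists of vertices of weight $w_{\min}$, and every maximal clique of $G[S]$ is a maximum weight clique of $G$.*

**PROOF.** For every maximal clique $Q$ of $G[S]$, equality holds throughout (4). Hence $W(Q)=\omega(G,w)$, and $c_j=w_{\min}$ for all $j\in S$. The latter means:

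(∗) each $j\in S\setminus Q$ has exactly one non-neighbor in $Q$, and that non-neighbor has weight $w_{\min}$.

Suppose that $j\in S$ were non-adjacent to both ends of an edge of $G[S]$ not containing $j$. A maximal clique of $G[S]$ through that edge would omit $j$ and violate (∗). So "equal or non-adjacent" is an equivalence relation on $S$, and $G[S]$ is complete multipartite with its classes as parts.

If $i\ne j$ lie in the same part, a maximal clique of $G[S]$ containing $i$ omits $j$, and (∗) gives $w_i=w_{\min}$. □

## 3 The rescaled program and its stationary points

For completeness we derive the two statements on which the trust region method of [3] rests. Here the reasoning is essentially that of [3].

Let $z_i=\sqrt{w_i}$, $Z=\operatorname{diag}(z_1,\dots,z_n)$ and $A_G^{(w)}=ZMZ$. This matrix has entries $w_i-w_{\min}$ on the diagonal, $\sqrt{w_iw_j}$ on edges, and $0$ elsewhere. The *indicator* of a nonempty clique $Q$ is $u^Q=Z^{-1}y^Q$. It equals $z_i/W(Q)$ on $Q$ and vanishes outside $Q$.

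**Corollary 5 ([3, Corollary 5])** *The maximum of $u^TA_G^{(w)}u$ subject to $z^Tu=1$, $u\ge0$ is $1-w_{\min}/\omega(G,w)$. It is attained at the indicator of every maximum weight clique.*

**PROOF.** Substitute $x=Zu$ in Theorem 3. □

**Theorem 6 ([3, Theorem 8])** *Let $Q$ be a maximal clique such that $W(N(j)\cap Q)$ has the same value $C$ for all $j\notin Q$. Then $u^Q$ is a stationary point of the program*

$$\max\ u^TA_G^{(w)}u\quad\text{subject to}\quad z^Tu=1,\quad u^Tu\le 1/W(Q).$$

**PROOF.** Both constraints hold with equality at $u^Q$. Lemma 2 gives

$$A_G^{(w)}u^Q=ZMy^Q=\frac{C}{W(Q)}\,z+\bigl(W(Q)-w_{\min}-C\bigr)\,u^Q,$$

as one checks separately on $Q$ and outside $Q$. So the gradient of the objective is a linear combination of the gradients of the two constraints. □

## 4 Remarks and conclusions

The estimate (4) is not confined to optima. Suppose that $x\in\Delta$ and that $(Mx)_j$ is constant on the support $S$ of $x$, as it is at every Karush–Kuhn–Tucker point of (1). Then $f(x)=x^TMy^Q$ for every nonempty clique $Q\subseteq S$, because both sides equal that constant. The middle part of (4) now gives $f(x)\le f(y^Q)$ for every maximal clique $Q$ of $G[S]$. Thus such a point can be rounded without loss by taking an arbitrary maximal clique of its support.

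The argument also does not depend on the particular matrix in (1). It proves the formulation of Gibbons et al. once the clique is chosen heaviest instead of merely maximal. The exchange step below is the one used in the proof of [8, Theorem 1].

**Proposition 7 (Gibbons et al. [4])** *Let $B$ be a symmetric matrix with $B_{ii}=1/w_i$ for all $i$, $B_{ij}=0$ for adjacent $i,j$, and $2B_{ij}\ge 1/w_i+1/w_j$ for distinct non-adjacent $i,j$. Then $\min_{x\in\Delta}x^TBx=1/\omega(G,w)$.*

**PROOF.** The value $1/\omega(G,w)$ is attained at $y^{Q^*}$ for a maximum weight clique $Q^*$. Let $x$ be a minimizer with support $S$, and let $Q$ be a maximum weight clique of $G[S]$. Moving away from $y^Q$ as before gives $x^TBx\ge x^TBy^Q$.

For $j\in Q$ we have $\sum_{i\in Q}B_{ji}w_i=1$. For $j\in S\setminus Q$ put $T=Q\setminus N(j)$. Since $(Q\setminus T)\cup\{j\}$ is a clique of $G[S]$, we have $W(T)\ge w_j$, and in particular $T\neq\emptyset$. Hence

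$$\sum_{i\in Q}B_{ji}w_i\ \ge\ \frac{|T|}{2}+\frac{W(T)}{2w_j}\ \ge\ 1 .$$

Thus $(By^Q)_j\ge 1/W(Q)$ on $S$, and $x^TBx\ge 1/W(Q)\ge 1/\omega(G,w)$. □

In both formulations, the optimum is never transformed into a clique. It only has to be compared, to first order, with one clique inside its support.
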